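\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\SRG}{SRG}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}

\title{\LARGE \bf Scaled Relative Graphs of Stable Square Discrete-Time
LTI Systems: A Short Proof by Time Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scaled relative graph (SRG) records the gains and input--output angles of an operator as a planar set.
For a stable, square, discrete-time state-space system on one-sided square-summable complex sequences, Shi and Ruiz proved that the Beltrami--Klein map carries the SRG closure onto the convex hull of the frequency-wise numerical ranges.
This paper gives a short, elementary proof of their theorem under the same assumptions.
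A convex combination is realized by applying sinusoids one after another.
Their steady-state contributions add exactly, and the transient is bounded by counting samples near the switching times.
The proof needs no frequency localization, no cross-term estimates between sinusoids, and no Toeplitz--Hausdorff theorem.
It also shows that inputs of length at most $3N$ approximate the whole convex hull with an explicit error of order $1/N$.
\end{abstract}

\section{Introduction}

Scaled relative graphs (SRGs) originate in the work of Ryu, Hannah, and Yin~\cite{ryu} on fixed-point iterations.
Chaffey, Forni, and Sepulchre~\cite{chaffey21,chaffey23} brought them to feedback analysis.
They described the SRG of a continuous-time single-input single-output (SISO) linear time-invariant (LTI) system by the hyperbolic convex hull of its Nyquist diagram.
The multiple-input multiple-output (MIMO) form of this description is used, for example, in~\cite{baron}.

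Pates~\cite{pates} identified the Beltrami--Klein image of the SRG of a bounded operator on a complex Hilbert space with a numerical range, which is convex by the Toeplitz--Hausdorff theorem.
From this convexity, Nauta and Pates~\cite{nauta25} obtained the SRG closure as an intersection of annuli.
They expressed the radii by frequency-domain gain formulas in continuous time, and by linear matrix inequalities in discrete time~\cite{nauta26}.
A parallel theory describes numerical ranges of Toeplitz operators with scalar~\cite{klein} and matrix~\cite{bebiano} symbols.
The statement considered here is due to Shi and Ruiz~\cite[Thm.~1]{shi}: for a stable, square, discrete-time system, the image of the SRG closure is the convex hull of the frequency-wise numerical ranges.

One inclusion follows from Parseval's identity.
The work lies in reaching every convex combination with one-sided inputs of finite energy.
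Shi and Ruiz superpose truncated sinusoids, and must then show that these do not interfere.
They merge terms of equal frequency by the Toeplitz--Hausdorff theorem, localize the diagonal terms with Fej\'er kernels, and prove that the cross terms tend to zero.
A derivation through annuli would also need the Toeplitz--Hausdorff theorem, along with the geometry of the annuli and the gain formulas, whose proof in~\cite{nauta25} itself relies on test inputs at a given frequency.
A derivation through Toeplitz operators would combine a spectral factorization, as in~\cite[Example~2]{pates}, with the theorem of~\cite{bebiano}, which contains the same difficulty.

Our proof of the result, stated as Theorem~\ref{thm:main}, gives each sinusoid its own time slot.
Signals with disjoint supports are orthogonal whatever their frequencies, so the steady-state responses produce the required convex combination exactly.
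The one estimate that remains concerns a single truncated sinusoid, and it reduces to the fact that shifting an interval by $s$ changes at most $2s$ of its points.
Convexity of the image is thus a conclusion of the proof, and is never assumed.

The ingredients have earlier sources.
Truncated sinusoids are the classical approximate eigenvectors of convolution operators, and appear in the SRG setting in~\cite{chaffey23,shi}.
Separating signals in time to obtain convexity is the idea behind the S-procedure of Megretski and Treil~\cite{megretski}.
The algebraic identities of Section~\ref{sec:bk} come from~\cite{pates}, and the Parseval and compactness steps follow~\cite{shi}.
What this paper contributes is the shorter proof of the difficult inclusion and the resulting error bound.

Section~\ref{sec:prelim} collects the definitions.
Section~\ref{sec:main} proves the theorem and its SISO form.
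Section~\ref{sec:examples} works out two examples exactly, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $j$ for the imaginary unit, $\mathbb{N}_0=\{0,1,\ldots\}$, and $\overline{\mathbb{C}}_+=\{z:\Im(z)\geq0\}$.
A matrix $M$ has conjugate transpose $M^*$ and spectral norm $\|M\|$.
Closure and convex hull are written $\cl$ and $\co$.

We use two standard facts about the plane.
First, every point of $\co\mathcal{S}$ is a convex combination of at most three points of $\mathcal{S}$, so $\co\mathcal{S}$ is compact when $\mathcal{S}$ is (Carath\'eodory).
Second, a compact convex set contains the mean of every probability distribution on it.

\subsection{Signal Spaces}
Let $\ell_2^+$ be the space of square-summable sequences $u:\mathbb{N}_0\to\mathbb{C}^m$, with $\langle u,y\rangle=\sum_k u_k^*y_k$ and norm $\|u\|$.
We set $u_k=0$ for $k<0$.
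We also write $\|u\|_1=\sum_k\|u_k\|$, so that $\|u\|\leq\|u\|_1$.
The transform $U(\theta)=\sum_k u_ke^{-jk\theta}$ is defined in the $L_2$ sense and satisfies Parseval's identity
\begin{align*}
  \langle u,y\rangle=\frac{1}{2\pi}\int_0^{2\pi}U(\theta)^*Y(\theta)\,d\theta .
\end{align*}

\subsection{Scaled Relative Graphs}
The SRG of a bounded linear operator $T$ on a Hilbert space is
\begin{align*}
  \SRG(T)=\left\{\frac{\|Tu\|}{\|u\|}\,e^{\pm j\angle(u,Tu)}:u\neq0\right\},
\end{align*}
where $\angle(u,y)=\arccos\big(\Re\langle u,y\rangle/(\|u\|\|y\|)\big)$ and $\angle(u,0)=0$.
In other words, $u$ generates the conjugate pair of points $z$ with
\begin{align}
  |z|^2=\frac{\|Tu\|^2}{\|u\|^2},\qquad
  \Re(z)=\frac{\Re\langle u,Tu\rangle}{\|u\|^2}. \label{eq:point}
\end{align}

\subsection{The Beltrami--Klein Map and Numerical Range}\label{sec:bk}
For $z\in\mathbb{C}$, and for $|w|\leq1$ with $w\neq1$, let
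\begin{align*}
  f_{bk}(z)&=\frac{|z|^2-1-2j\,\Re(z)}{1+|z|^2},\\
  g_{bk}(w)&=\left\{\frac{\Im(w)\pm j\sqrt{1-|w|^2}}{\Re(w)-1}\right\}.
\end{align*}
If $w=f_{bk}(z)$, then
\begin{align*}
  \Re(w)-1=\frac{-2}{1+|z|^2},\qquad
  1-|w|^2=\frac{4\,\Im(z)^2}{(1+|z|^2)^2}.
\end{align*}
Hence $|w|\leq1$, $w\neq1$, and $g_{bk}(w)=\{z,\bar z\}$.

A matrix $M\in\mathbb{C}^{m\times m}$ has numerical range $\mathcal{W}(M)=\{v^*Mv:v\in\mathbb{C}^m,\ \|v\|=1\}$.
With $P=I+M^*M$, its Beltrami--Klein transform is
\begin{align*}
  f_{bk}(M)=P^{-1/2}(M^*-jI)(M-jI)P^{-1/2}.
\end{align*}

For two vectors, or two sequences, define
\begin{align*}
  p(u,y)&=\|y\|^2+\|u\|^2,\\
  q(u,y)&=\|y\|^2-\|u\|^2-2j\,\Re\langle u,y\rangle .
\end{align*}
Inserting~\eqref{eq:point} into $f_{bk}$ gives
\begin{align}
  f_{bk}(\SRG(T))=\left\{\frac{q(u,Tu)}{p(u,Tu)}:u\neq0\right\}. \label{eq:quotient}
\end{align}
Also, $(M^*-jI)(M-jI)=M^*M-I-j(M+M^*)$.
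Thus, for $a\in\mathbb{C}^m$ and $v=P^{1/2}a$,
\begin{align}
  p(a,Ma)=\|v\|^2,\qquad q(a,Ma)=v^*f_{bk}(M)v. \label{eq:matrix}
\end{align}

\section{SRG Closure of Discrete-Time LTI Systems}\label{sec:main}

Let $T_d$ be the map $u\mapsto y$ defined by
\begin{align}
  x_{k+1}=Ax_k+Bu_k,\quad y_k=Cx_k+Du_k,\quad x_0=0, \label{eq:system}
\end{align}
where $A,B,C,D$ are real, $u_k,y_k\in\mathbb{C}^m$, and $A$ is Schur stable.
Put $G(z)=C(zI-A)^{-1}B+D$ and $G_d(\theta)=G(e^{j\theta})$.
In terms of the impulse response $h_0=D$, $h_s=CA^{s-1}B$ for $s\geq1$,
\begin{align}
  (T_du)_k=\sum_{s\geq0}h_su_{k-s},\qquad
  G_d(\theta)=\sum_{s\geq0}h_se^{-js\theta}. \label{eq:convolution}
\end{align}
Stability makes $h_s$ decay geometrically, so
\begin{align*}
  L:=\sum_{s\geq0}s\|h_s\|<\infty .
\end{align*}
In particular, $T_d$ is bounded on $\ell_2^+$, $G_d$ is continuous and $2\pi$-periodic, and $T_du$ has transform $G_dU$.
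Write $P(\theta)=I+G_d(\theta)^*G_d(\theta)$ and $\Phi_G(\theta)=f_{bk}(G_d(\theta))$.

\begin{theorem}[Shi and Ruiz~\cite{shi}]\label{thm:main}
For the square system~\eqref{eq:system} with $A$ Schur stable, acting on $\ell_2^+$, let
\begin{align*}
  K_G=\co\bigcup_{\theta\in[0,2\pi)}\mathcal{W}(\Phi_G(\theta)).
\end{align*}
Then
\begin{align}
  f_{bk}(\cl\SRG(T_d))&=K_G, \label{eq:main-f}\\
  \cl\SRG(T_d)&=g_{bk}(K_G). \label{eq:main-g}
\end{align}
\end{theorem}

\begin{proof}
The continuous function $v^*\Phi_G(\theta)v$ has compact range on $[0,2\pi]\times\{\|v\|=1\}$, so $K_G$ is compact.
Let $R=f_{bk}(\SRG(T_d))$.
We show that $R\subseteq K_G\subseteq\cl R$.

For the first inclusion, take $u\neq0$ and put $v(\theta)=P(\theta)^{1/2}U(\theta)$.
By Parseval's identity and~\eqref{eq:matrix},
\begin{align*}
  \frac{q(u,T_du)}{p(u,T_du)}
  =\frac{\int_0^{2\pi}v^*\Phi_Gv\,d\theta}{\int_0^{2\pi}\|v\|^2\,d\theta}.
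\end{align*}
This is the mean of the points $v^*\Phi_Gv/\|v\|^2\in K_G$ under the density proportional to $\|v\|^2$.
It therefore lies in $K_G$, and~\eqref{eq:quotient} gives $R\subseteq K_G$.

For the second inclusion, we begin with one truncated sinusoid.
Let $b_k=e^{jk\theta}a$ for $k$ in a finite interval $J\subset\mathbb{N}_0$, and $b_k=0$ otherwise.
By~\eqref{eq:convolution},
\begin{align*}
  (T_db)_k-G_d(\theta)b_k=\sum_{s\geq0}h_s\big(b_{k-s}-e^{-js\theta}b_k\big).
\end{align*}
The bracket is zero unless exactly one of $k$ and $k-s$ lies in $J$.
That happens for at most $2s$ values of $k$, and the bracket then has norm $\|a\|$.
Summing over $k$ gives a bound that does not depend on $J$:
\begin{align}
  \|T_db-G_d(\theta)b\|_1\leq2L\|a\|. \label{eq:transient}
\end{align}

Now let $\eta\in K_G$.
Absorbing the square roots of the convex weights into the vectors, write
\begin{align*}
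  \eta=\sum_{i=1}^r v_i^*\Phi_G(\theta_i)v_i,\qquad \sum_{i=1}^r\|v_i\|^2=1,
\end{align*}
where the frequencies need not be distinct.
Put $a_i=P(\theta_i)^{-1/2}v_i$.
Given $N\geq1$, define $u$ and $y$ on the $i$th slot $(i-1)N\leq k<iN$ by
\begin{align}
  u_k=e^{jk\theta_i}a_i,\qquad y_k=G_d(\theta_i)u_k, \label{eq:input}
\end{align}
and set both to zero for $k\geq rN$.
Then $u\in\ell_2^+$ and $u\neq0$.
By~\eqref{eq:matrix}, each sample of the $i$th slot contributes $\|v_i\|^2$ to $p$ and $v_i^*\Phi_G(\theta_i)v_i$ to $q$.
Consequently $\|u_k\|,\|y_k\|\leq1$ for all $k$, and
\begin{align*}
  p(u,y)=N,\qquad q(u,y)=N\eta .
\end{align*}
The true output is $T_du=y+\varepsilon$, where $\|\varepsilon\|_1\leq c:=2rL$ by~\eqref{eq:transient} applied to each slot.
Thus $|\langle u,\varepsilon\rangle|$, $|\langle y,\varepsilon\rangle|$, and $\|\varepsilon\|$ are all at most $c$, and expanding $p$ and $q$ gives
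\begin{equation}\label{eq:errors}
\begin{aligned}
  |p(u,T_du)-N|&\leq2c+c^2,\\
  |q(u,T_du)-N\eta|&\leq4c+c^2.
\end{aligned}
\end{equation}
Since $c$ is independent of $N$, the point $q(u,T_du)/p(u,T_du)$ of $R$ tends to $\eta$ as $N\to\infty$.

We have shown that $\cl R=K_G$.
As $\SRG(T_d)$ is bounded and $f_{bk}$ is continuous, $\cl R=f_{bk}(\cl\SRG(T_d))$, which is~\eqref{eq:main-f}.
Equation~\eqref{eq:main-g} follows because $g_{bk}(f_{bk}(z))=\{z,\bar z\}$ and $\cl\SRG(T_d)$ is invariant under conjugation.
\end{proof}

\begin{remark}\label{rem:rate}
The proof gives a uniform rate.
Abbreviate $p=p(u,T_du)$, $q=q(u,T_du)$, and $w_N=q/p$.
Then $|w_N|\leq1$ and $N(w_N-\eta)=(q-N\eta)-w_N(p-N)$.
We may take $r\leq3$, so that $c\leq6L$, and~\eqref{eq:errors} yields
\begin{align*}
  |w_N-\eta|\leq\frac{36L(1+2L)}{N}
\end{align*}
for every $\eta\in K_G$ and $N\geq1$, with an input of length at most $3N$.
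\end{remark}

\begin{remark}
The realization enters only through~\eqref{eq:convolution} and $L<\infty$.
Theorem~\ref{thm:main} and Remark~\ref{rem:rate} therefore hold for every causal convolution with $h_s\in\mathbb{C}^{m\times m}$ and $\sum_s s\|h_s\|<\infty$, rational or not.
\end{remark}

The Nyquist interpretation in~\cite{shi} follows at once.
For a bounded set $\mathcal{S}\subseteq\overline{\mathbb{C}}_+$, the hyperbolic convex hull is $\operatorname{hconv}(\mathcal{S})=g_{bk}(\co f_{bk}(\mathcal{S}))\cap\overline{\mathbb{C}}_+$.

\begin{corollary}
In Theorem~\ref{thm:main}, let $m=1$, with real coefficients, and let $\mathcal{N}=\{G_d(\theta):\theta\in[0,2\pi)\}$ be the Nyquist locus.
Then
\begin{align*}
  \cl\SRG(T_d)\cap\overline{\mathbb{C}}_+
  =\operatorname{hconv}(\mathcal{N}\cap\overline{\mathbb{C}}_+).
\end{align*}
\end{corollary}

\begin{proof}
For $m=1$ we have $K_G=\co f_{bk}(\mathcal{N})$.
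Real coefficients make $\mathcal{N}$ invariant under conjugation, so $f_{bk}(\mathcal{N})=f_{bk}(\mathcal{N}\cap\overline{\mathbb{C}}_+)$.
Now intersect~\eqref{eq:main-g} with $\overline{\mathbb{C}}_+$.
\end{proof}

\section{Numerical Examples}\label{sec:examples}

The following computations illustrate the input~\eqref{eq:input} and are not needed for the proof.
In both, we drop a common factor $1/\sqrt6$ from the amplitudes, which does not change $q/p$.

\subsection{SISO Filter}
Let $G(z)=z^{-1}+z^{-2}$, so that $G_d(0)=2$ and $G_d(\pi)=0$.
Consider
\begin{align*}
  \eta=\tfrac56f_{bk}(2)+\tfrac16f_{bk}(0)=\frac{1-2j}{3}=f_{bk}(1+j).
\end{align*}
The point $1+j$ is off the Nyquist locus, because $|G_d(\theta)|^2=2$ forces $\cos\theta=0$ and hence $\Re\, G_d(\theta)=-1$.
For even $N$, take $u_k=1$ on the first slot and $u_k=(-1)^k$ on the second.
Then $\|u\|^2=2N$, $\|T_du\|^2=4N+2$, and $\langle u,T_du\rangle=2N-3$.
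Therefore
\begin{align*}
  w_N=\eta+\frac{2+11j}{9N+3},
\end{align*}
so the order $1/N$ in Remark~\ref{rem:rate} cannot be improved for this construction.

\subsection{$2\times2$ MIMO Plant}
To see the effect of a repeated frequency, let
\begin{align*}
  G(z)=\begin{bmatrix}0&z^{-1}\\0&0\end{bmatrix},\quad
  a_1=\begin{bmatrix}1\\1\end{bmatrix},\quad
  a_2=\begin{bmatrix}-1\\1\end{bmatrix},
\end{align*}
and $\theta_1=\theta_2=0$.
By~\eqref{eq:matrix}, these vectors give the points $(-1\mp2j)/3$ of $\mathcal{W}(\Phi_G(0))$ with equal weights, so $\eta=-1/3$.

Superposing the two signals on one slot cancels the first input channel and gives $q/p=0$ for every $N$.
This interference is what the merging step in~\cite{shi} prevents.
Placing them in consecutive slots gives $\|u\|^2=4N$, $\|T_du\|^2=2N$, and $\langle u,T_du\rangle=-1$, so that
\begin{align*}
  w_N=-\frac13+\frac{j}{3N}\longrightarrow\eta .
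\end{align*}

\section{Conclusions}\label{sec:conclusions}

The Shi--Ruiz description of the SRG closure of a stable, square, discrete-time system follows from Parseval's identity and a count of the samples near the ends of an interval.
Applying the sinusoids consecutively turns convex combinations into exact sums over time slots, which removes both the Fej\'er-kernel analysis and the Toeplitz--Hausdorff theorem.
The same count gives an input length that suffices for any prescribed accuracy in the Beltrami--Klein disk.

\end{document}
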